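\documentclass[pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\Hr}{H_{\rm resp}}
\newcommand{\Hin}{H_{\rm in}}
\newcommand{\PI}{P_{\mathcal I}}
\newcommand{\br}{\mathbf r}

\begin{document}

\title{Square grids and the maximal information of binary networks\\
with two-dimensional inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the decision boundary approximation, the information conveyed by $N$
binary neurons is their response entropy $\Hr$ minus a noise level $\eta$
times the total weighted length $L$ of their boundaries. Here we ask what
pattern many boundaries of arbitrary shape should form in a two-dimensional
input space. For uniform inputs on a polygon of unit area we prove that
$L\ge 2e^{\Hr/2}$, up to an additive constant that depends only on the
polygon. The factor $2$ is sharp and is that of the square grid, so this is a
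counterpart of the honeycomb theorem for binary codes. For uniform inputs on
the unit square torus, even $N\ge6$ and $0<\eta<2^{-N/2}$, we find all
maximally informative networks. They are square grids labeled by two cyclic
Gray codes, and their couplings vanish at every order. For Gaussian and
Laplace inputs, with no constraint on the number of neurons or their firing
rates, the supremum of the information is $\Hin-2\ln\eta-2+O(\sqrt\eta)$,
where $\Hin$ is the input entropy.
\end{abstract}

\maketitle

\section{Introduction}

Sensory populations often contain many more neurons than there are stimulus
features for them to represent. A position on a surface, or the projection of
an image onto two filters, is a point in a plane, yet it may be reported by a
large number of cells. In a short time window the report is a binary word
$\sigma=(\sigma_1,\dots,\sigma_N)$ of spikes and silences. The probabilities
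$P_\sigma$ of these words are commonly summarized by the fields and couplings
of an Ising model \cite{Schneidman}. One way to predict them is to look for
the mapping from inputs to words that maximizes the mutual information
\cite{Cover},
\begin{equation}
I=\Hr-H_{\rm noise},\qquad \Hr=-\sum_\sigma P_\sigma\ln P_\sigma .
\end{equation}
All entropies in this paper are in nats.

At low noise, the noise entropy of a neuron is approximately proportional to
the size of the boundary between its spiking and silent regions \cite{SB}.
Fitzgerald and Sharpee \cite{FS} carried this description over to networks and
related the shapes of optimal boundaries to the Ising couplings. They obtained
overlapping circles for two neurons with uniform inputs, orthogonal planes for
Gaussian inputs, and, numerically, coupled pairs for Laplace inputs. Their
argument for global optimality applies when each neuron can keep the boundary
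that is best for it alone while remaining independent of the others. For
Gaussian inputs they noted that redundancy appears once the neurons outnumber
the input dimensions. Other studies of larger populations prescribe the form
of the response, using thresholds on a scalar input \cite{Shao} or
stimulus-driven spin models \cite{Tkacik,Zylberberg}.

What pattern should a large number of unrestricted boundaries form in the
plane? The network must create many regions of similar probability with little
total length, which suggests a honeycomb. Indeed, the theorem of Hales
\cite{Hales}, proved earlier for convex cells by Fejes T\'oth \cite{FT}, shows
that $M$ equal parts of a unit area require a length of at least
$12^{1/4}\sqrt M\approx1.861\sqrt M$, up to an edge term. A network cannot
build a honeycomb at this price. Around a junction of three walls every neuron
changes state an even number of times, so some wall must be a boundary of at
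least two neurons, and each of them adds noise. A square grid avoids the
difficulty at a cost of $2\sqrt M$. The question is whether curved walls,
unequal cells or short doubled walls can do better.

We show that they cannot improve the factor $2$, even when $M$ is replaced by
the effective number of words $e^{\Hr}$ (Theorem~\ref{thm:plane}). This leads
to a complete solution for uniform periodic inputs when $N\ge6$ is even and
the noise is low (Theorem~\ref{thm:torus}). It also gives the low-noise
asymptotics of the maximal information for Gaussian and Laplace inputs when
$N$ is unrestricted (Theorem~\ref{thm:smooth}).

We are not aware of an earlier treatment of this problem. Tilings by squares
appear in perimeter minimization when the length itself is anisotropic
\cite{NNP}, whereas here length is Euclidean and the squares come from the
binary labels. A network that uses every word is a Venn diagram in a broad
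sense. Such diagrams are known to be related to Gray codes \cite{RW}, and they
have been optimized for area \cite{CR} and for the number of crossings
\cite{BGMV}.

\section{Decision boundaries}

Neuron $i$ spikes when the input $\br$ lies in a set $A_i$. We allow any sets
of locally finite perimeter, and the decision boundary $\gamma_i$ is the
reduced boundary of $A_i$. For piecewise smooth sets this is the ordinary
boundary. The edge of the input domain is not counted. If $G_\sigma$ is the
set of inputs that evoke the word $\sigma$ and $\PI$ is the input density,
then $P_\sigma=\int_{G_\sigma}\PI$, and the information in the model of
Ref.~\cite{FS} is
\begin{equation}\label{eq:I}
I=\Hr-\eta L,\qquad L=\sum_{i=1}^N\int_{\gamma_i}\PI\,ds .
\end{equation}
We take Eq.~\eqref{eq:I} as the definition of $I$ for all $\eta>0$. Firing
rates are left unconstrained, so our upper bounds also hold under any
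metabolic constraint. We write $|\cdot|$ for the area of a region or the
length of a curve.

Our reference network lives on the unit square with periodic boundary
conditions. Cut each axis into $k$ equal intervals, starting at any point, and
assign a separate group of neurons to each axis. Label the intervals by
distinct words of that group so that cyclically consecutive words differ in
one neuron. Such a labeling is a cyclic Gray code \cite{Gray}. For even
$k\ge4$ it can be built with $\lceil\log_2k\rceil$ neurons, by following a
Gray sequence for $k/2$ words and retracing it with one further bit flipped.
Any remaining neurons are constant. We call the result a $k\times k$
\emph{Gray grid}. It has $\Hr=2\ln k$ and $L=2k$.

The only property of binary labels that our bound uses is that the parity of
the spike count changes across each boundary. It is therefore convenient to
work with a more flexible object. A \emph{grain} is the closure of a bounded
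connected open set in the plane whose boundary consists of finitely many
disjoint simple closed polygons. A \emph{cluster} is a finite family of grains
with disjoint interiors, each colored black or white, such that grains of the
same color are disjoint and the intersection of two grains has no isolated
points. The components of these intersections are the \emph{contacts}, and the
rest of the boundary is \emph{free}. No point belongs to three grains. The
cost of a cluster is
\begin{equation}
E=(\text{total length of contacts})+w\,(\text{total free length}),\qquad
w=1/\sqrt2 .
\end{equation}
We put $\rho=1-w$. The entropy will enter through the functions
\begin{equation}
g(a)=a(2-\ln a),\qquad \bar g(a)=g(\min\{a,e\}).
\end{equation}
Both are concave and vanish at zero, so both are subadditive. Moreover
$\bar g$ is nondecreasing and $g\le\bar g\le e$.

We use three standard facts. First, a closed rectifiable curve with length $l$
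and signed area $a$ satisfies $l^2\ge4\pi|a|$, even if it intersects itself
\cite{Osserman}. Second, a set of finite perimeter in a polygon or a flat
torus can be approximated in area by smooth sets, and hence by polygonal sets,
with convergence of the perimeter \cite{AFP}. Third, if the perimeter of a set
$A$ in a flat two-dimensional torus exceeds that of any other set $A'$ by at
most a constant times $|A\triangle A'|$, then, after a change on a null set,
the boundary of $A$ is an embedded $C^1$ curve with finitely many components
\cite{Maggi}.

\section{Results}

\subsection{General bound on the boundary length}

The central inequality is that every cluster satisfies
\begin{equation}\label{eq:cluster}
E\ge\sum_{\text{grains }F}\bar g(|F|).
\end{equation}
We establish it in three steps. We first divide the length of each contact
between its two grains, according to which way the contact bulges. We then
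bound the total share of a grain in terms of its area and its number of
contacts. Finally, we show that a smallest counterexample would have too few
contacts to violate Eq.~\eqref{eq:cluster}.

The plan of combining an inequality for single cells with Euler's formula is
due to Fejes T\'oth \cite{FT}. The correction for bulging and the removal of
small cells follow Hales \cite{Hales}. Our second step adapts Steiner's
classical device of attaching circular segments to the sides of a polygon.

\subsubsection*{Dividing a contact}

A circular arc that meets a chord of unit length at the angle
$\theta\in(-\pi,\pi)$ has signed area and length
\begin{equation}
x=\frac{\theta-\sin\theta\cos\theta}{4\sin^2\theta},\qquad
\ell=\frac{\theta}{\sin\theta}.
\end{equation}
The function $x=-\frac14\frac{d}{d\theta}(\theta\cot\theta)$ is odd and has
positive Taylor coefficients at all odd orders. Thus $\ell$ is an even
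function of $x\in\mathbb R$, with
\begin{equation}
\ell'(x)=2\sin\theta,\qquad
\ell''(x)=\frac{2\cos\theta}{dx/d\theta}
=\frac{4\cos\theta\sin^3\theta}{\sin\theta-\theta\cos\theta}.
\end{equation}
It follows that $\ell''$ decreases for $0\le\theta\le\pi/2$ and is negative
for $\theta>\pi/2$. In particular, to the right of any point with
$0\le\theta\le\pi/2$, the function $\ell$ lies below its quadratic Taylor
polynomial at that point.

Any path with chord length $c>0$ that encloses signed area $c^2x$ with its
chord has length at least $c\,\ell(x)$. For $x\ne0$, this follows by closing
the path with the remainder of the circle that contains the corresponding arc
and applying the isoperimetric inequality.

We fix three pairs of constants,
\begin{equation}
(w_1,v_1)=\Big(w,\sqrt{\pi/2-1}\Big),\quad
(w_2,v_2)=(0.64,\,0.564),\quad (w_3,v_3)=(0.44,\,0),
\end{equation}
which will serve for grains with at most four, five to eight, and at least
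nine contacts. Define
\begin{equation}\label{eq:psi}
\psi_m(x)=\min_{y\ge0}\big[w_m\,\ell(x+y)-v_m\sqrt y\,\big],\qquad
\psi=\max\{\psi_1,\psi_2,\psi_3\}.
\end{equation}
The minima exist because $\ell(x)\ge2\sqrt{\pi|x|}-1$ and
$2\sqrt\pi\,w_m>v_m$. The two sides of a contact will receive $c\,\psi(x)$ and
$c\,\psi(-x)$, so we need to show that
\begin{equation}\label{eq:split}
\psi(x)+\psi(-x)\le\ell(x)\qquad\text{for all }x .
\end{equation}

Let $x_1=(\pi-2)/8=0.14269\ldots$, which corresponds to $\theta=\pi/4$. We
begin by checking that
\begin{equation}\label{eq:quad}
\psi(x)\le\tfrac12+x+1.2x^2,\qquad \psi(-x)\le\tfrac12-x+4.2x^2
\qquad(0\le x\le x_1).
\end{equation}
We will use $\sqrt{1+u}\ge1-u/2-u^2/8$ for $u\ge0$, and
\[
\sqrt{1-u}=1-\frac u2-\frac{u^2}{2(1+\sqrt{1-u})^2}\ge1-\frac u2-0.172u^2
\qquad(0\le u\le\tfrac12).
\]

For $m=1$ we have $v_1=2\sqrt{x_1}$, $w\ell(x_1)=\frac12+2x_1$,
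$w\ell'(x_1)=1$ and $w\ell''(x_1)=(1-\pi/4)^{-1}<4.66$. Choosing $y=x_1-x/2$
for $\psi_1(x)$ and $y=x_1+x$ for $\psi_1(-x)$ gives
\[
\psi_1(x)\le\frac12+x+\Big(\frac{4.66}{8}+\frac{0.086}{x_1}\Big)x^2,\qquad
\psi_1(-x)\le\frac12-x+\frac{x^2}{4x_1}.
\]
The two quadratic coefficients are less than $1.19$ and $1.76$.

For $m=2$ let $x_2=0.113542\ldots$ correspond to $\sin\theta=3/5$,
$\cos\theta=4/5$. Then $\ell(x_2)=1.072501\ldots$, $\ell'(x_2)=1.2$ and
$\ell''(x_2)<8.12$. The choices $y=x_2$ and $y=x_2+x$ give
\[
\psi_2(x)\le0.4964+0.768x+2.6x^2,\qquad
\psi_2(-x)\le0.4964-0.836x+1.85x^2 .
\]
The first bound suffices because $1.4x_1<0.232$. The second suffices because
$0.0036-0.164x+2.35x^2$ has negative discriminant.

For $m=3$ we have $\psi_3(x)\le0.44\,\ell(x_1)<\frac12$ and
$\psi_3(-x)\le0.44$, while the minimum of $\frac12-x+4.2x^2$ is
$0.4404\ldots$. This proves Eq.~\eqref{eq:quad}.

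The ratio $[\ell(x)-1]/x^2=\int_0^1(1-t)\,\ell''(tx)\,dt$ decreases on
$(0,x_1]$ and equals $5.43\ldots$ at $x_1$. Adding the two parts of
Eq.~\eqref{eq:quad} therefore proves Eq.~\eqref{eq:split} for $|x|\le x_1$.

To go further, note from Eq.~\eqref{eq:psi} that for $t\ge0$
\[
\psi(x-t)\le\psi(x),\qquad \psi(x+t)\le\psi(x)+\sqrt2\,t .
\]
The first inequality comes from replacing $y$ by $y+t$. The second comes from
keeping $y$ fixed and using $|\ell'|\le2$ and $w_m\le w$. For
$\pi/4\le\theta\le3\pi/4$ we have $\ell'\ge\sqrt2$, so Eq.~\eqref{eq:split}
extends from $x_1$ to this whole range. For $\theta\ge3\pi/4$ we have
$\ell>3$, and hence $\psi(-x)\le\psi(0)\le\frac12\le\rho\,\ell(x)$. Since
$y=0$ gives $\psi(x)\le w\ell(x)$, Eq.~\eqref{eq:split} holds there as well.

\subsubsection*{The share of one grain}

Let $F$ be bounded by one simple closed polygon, oriented counterclockwise,
and let $a=|F|$. Mark $n\ge1$ nonoverlapping arcs of its boundary, with chord
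lengths $c_j>0$ and signed areas $c_j^2x_j$, so that outward bulges are
positive. Let $\Lambda$ be the unmarked length. The share of $F$ is
\begin{equation}
S_F=w\Lambda+\sum_{j=1}^nc_j\,\psi(x_j).
\end{equation}

Fix $m$, let $y_j$ attain the minimum in $\psi_m(x_j)$, and put
$Y=\sum_jc_j^2y_j$. Replace the $j$th marked arc by the circular arc with the
same endpoints and signed area $c_j^2(x_j+y_j)$. The new closed curve has
signed area $a+Y$ and length $\Lambda+\sum_jc_j\ell(x_j+y_j)$. The
isoperimetric inequality and two applications of the Cauchy--Schwarz
inequality give
\begin{equation}
S_F\ge2w_m\sqrt{\pi(a+Y)}-v_m\sqrt{nY}\ge\sqrt{4\pi w_m^2-nv_m^2}\,\sqrt a,
\end{equation}
provided that $nv_m^2\le4\pi w_m^2$. Taking $m=1$ for $n\le4$, $m=2$ for
$5\le n\le8$ and $m=3$ for $n\ge9$, we obtain $S_F\ge C_n\sqrt a$ with
\begin{equation}\label{eq:table}
\begin{array}{c|cccccccc}
n&1,2&3&4&5&6&7&8&\ge9\\ \hline
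C_n&\ 2.2675\ &\ 2.137\ &\ 2\ &\ 1.885\ &\ 1.79\ &\ 1.70\ &\ 1.61\ &\ 1.55
\end{array}
\end{equation}
The value $C_4=2$ is exact and the others are rounded down.

We now compare these numbers with $g$. Write $a=r^2$ and note that
\[
2r-g(r^2)=2r\,(1-r+r\ln r).
\]
The expression in parentheses vanishes with its derivative at $r=1$, and its
second derivative is $1/r$. Hence
\begin{equation}\label{eq:gbound}
2r-g(r^2)>0\quad(0<r\ne1),\qquad 2r-g(r^2)\ge(r-1)^2\quad(r\ge1).
\end{equation}
For $n\ge5$ and $\delta=2-C_n$ it follows that
$g(r^2)-C_nr\le\delta+\delta^2/4$. For the last five columns of
Eq.~\eqref{eq:table} this is less than $0.119$, $0.222$, $0.323$, $0.429$ and
$0.501$, and so in each case it is less than $0.12(n-4)$.

For $n\le3$ we need a lower bound on the area. Put $r_0=0.195$ and
$f(r)=2.2675\,r-g(r^2)$, so that $f''(r)=2+4\ln r$. For $r\ge e^{-1/2}$ the
function $f$ is convex. Since $f(0.84)=0.24745\ldots$ and
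$f'(0.84)=0.00167\ldots$, it exceeds $0.247$ on that range. On
$[r_0,e^{-1/2}]$ it is concave, and $f(r_0)=0.2417\ldots$. Thus $f(r)>0.24$
for all $r\ge r_0$. Since $C_3\ge(C_2+2)/2$, we also have
$C_3r-g(r^2)>0.12$ for $r\ge r_0$.

Applying these estimates at $\min\{a,e\}$, we conclude that
\begin{equation}\label{eq:grain}
S_F\ge\bar g(a)-0.12\,\big(\max\{n,2\}-4\big)\qquad\text{if }a\ge r_0^2,
\end{equation}
and that the inequality is strict unless $n=4$ and $a=1$.

Smaller regions obey a different estimate. The function
$g(r^2)/(2r)=r(1-\ln r)$ increases on $(0,1)$, and its value at $r_0$ is
$0.51377\ldots<0.99\rho\sqrt\pi$. By the isoperimetric inequality, any planar
grain satisfies
\begin{equation}\label{eq:small}
\bar g(|F|)=g(|F|)\le0.99\,\rho\,|\partial F|\qquad\text{if }|F|<r_0^2 .
\end{equation}

\subsubsection*{Counting contacts}

Suppose that Eq.~\eqref{eq:cluster} fails. Choose a counterexample for which
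the number of contacts plus the number of boundary polygons of all grains is
as small as possible.

No grain has a hole. Otherwise we could fill the hole and treat the grains
that were inside it as a separate cluster. This would neither increase the
total cost nor decrease any area, so one of the two new clusters would be a
smaller counterexample. The union of the grains is connected, since both sides
of Eq.~\eqref{eq:cluster} add over components. Every grain has area at least
$r_0^2$, because deleting a grain $F$ lowers the cost by at least
$\rho|\partial F|$ and Eq.~\eqref{eq:small} applies. There is more than one
grain, since by Eq.~\eqref{eq:gbound}
\begin{equation}\label{eq:single}
w|\partial F|\ge\sqrt{2\pi|F|}\ge\bar g(|F|).
\end{equation}

The grains are now topological disks, and the contacts are disjoint arcs with
distinct endpoints. Let there be $V$ grains and $K$ contacts. Their union is a
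connected planar surface of Euler characteristic $V-K$, so it has $B=2-V+K$
boundary curves. One is the outer boundary, and each of the others encloses an
empty region. A grain with $n_F$ contacts has $n_F$ free arcs. Each boundary
curve consists of an even number $d\ge2$ of free arcs, because their colors
alternate. Since $\sum_Fn_F=\sum d=2K$,
\begin{equation}\label{eq:euler}
\sum_F(n_F-4)+\sum_{\text{curves}}(d-4)=-8 .
\end{equation}

Call a grain with one contact a \emph{leaf}, and let $q$ be the number of arcs
on a boundary curve that belong to leaves. If $q\ge d/2$, then either two
leaves touch, or leaves alternate with all the free arcs of a single grain. In
both cases the cluster is one grain with leaves attached, and $B=1$. Every
inner curve therefore has $q\le d/2-1$. This implies $q\le d-4$ unless $(d,q)$
is $(2,0)$ or $(4,1)$.

Neither exception can occur. In the second case let $F_0$ be the leaf, $b$ the
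length of its contact and $\Lambda$ its free length. In the first case set
$b=\Lambda=0$. After the leaf, if any, is deleted, there is an empty region
bounded by an arc $\alpha$ of a grain $F$ and an arc $\alpha'$ of a grain $F'$
of the other color. We choose the names so that the leaf was attached along
$\alpha$, and thus $|\alpha|\ge b$. The contacts at the two ends of these arcs
are distinct. Otherwise the remaining cluster would be the disk $F\cup F'$,
which has no inner curve.

Add the empty region to $F$ or to $F'$, in such a way that the shorter of
$\alpha$ and $\alpha'$ joins those two contacts into one. The result is a
cluster with fewer contacts, in which no surviving grain has lost area. Since
$\min\{|\alpha|,|\alpha'|\}\le\rho|\alpha|+w|\alpha'|$, the cost has fallen by
\begin{align*}
b+w\Lambda+w(|\alpha|-b)+w|\alpha'|-\min\{|\alpha|,|\alpha'|\}
&\ge\rho b+w\Lambda+(w-\rho)|\alpha|\\
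&\ge w(b+\Lambda).
\end{align*}
If there was a leaf, this is at least $\bar g(|F_0|)$ by
Eq.~\eqref{eq:single}. In both cases we have produced a smaller
counterexample, which is impossible.

Thus $d-4\ge q$ on every inner curve, while $d-4\ge q-4$ on the outer one.
Each leaf is counted on exactly one curve, so Eq.~\eqref{eq:euler} gives
\[
\sum_F\big(\max\{n_F,2\}-4\big)\le-4 .
\]
Now mark the contacts on every grain. A contact has opposite signed areas when
seen from its two sides, so Eq.~\eqref{eq:split} gives $E\ge\sum_FS_F$.
Summing Eq.~\eqref{eq:grain} then yields $E>\sum_F\bar g(|F|)$. This
contradiction proves Eq.~\eqref{eq:cluster}.

\subsubsection*{Return to networks}

Consider a network on a simple polygon $\Omega$, and let $L_\Omega$ be the sum
of the unweighted lengths of its boundaries inside $\Omega$. Suppose first
that the network is \emph{generic}. By this we mean that the boundary of each
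neuron is an embedded polygonal curve, and that these curves and
$\partial\Omega$ meet only in finitely many transversal crossings, two at a
time.

The boundaries cut $\Omega$ into finitely many connected \emph{cells}. Color
each cell by the parity of its spike count, and remove a small open square
around each crossing of two decision boundaries. The closures of the trimmed
cells form a cluster. As the squares shrink, its cost tends to
$L_\Omega+w|\partial\Omega|$. Equation~\eqref{eq:cluster} and subadditivity
show that this number is at least $\sum_\sigma\bar g(|G_\sigma|)$.

Polygonal approximation and small translations extend this bound to every
network. Measuring lengths in units of any $t>0$, we obtain
\begin{equation}\label{eq:domain}
t\,\big(L_\Omega+w|\partial\Omega|\big)\ge
t^2\sum_\sigma\bar g\big(|G_\sigma|/t^2\big).
\end{equation}
For uniform inputs and $|\Omega|=1$, the right side is at least
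$2+\Hr+2\ln t$. The choice $t=e^{-\Hr/2}$ gives the first part of the
following statement.

\begin{theorem}\label{thm:plane}
For uniform inputs on a simple polygon $\Omega$ of unit area, every network,
with any number of neurons, satisfies
\begin{equation}
L\ge2e^{\Hr/2}-\frac{|\partial\Omega|}{\sqrt2}.
\end{equation}
The infimum of $L$ over networks of $N$ neurons in which all $2^N$ words are
equally likely is $2\cdot2^{N/2}+O(N)$, where the implied constant depends
only on $\Omega$.
\end{theorem}

For the upper bound in the second part, label an array of
$2^{\lceil N/2\rceil}\times2^{\lfloor N/2\rfloor}$ squares of area $2^{-N}$ by
two Gray codes. Its interior walls have length at most $2\cdot2^{N/2}$. The
array fills one of two fixed rectangles of unit area. By the Bolyai--Gerwien
theorem, each of these can be cut into finitely many polygons and reassembled
into $\Omega$. The seams have a fixed total length and are counted at most $N$
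times.

\subsection{Uniform distribution}

With periodic boundary conditions the edge term disappears, and the
optimization can be solved exactly.

\begin{theorem}\label{thm:torus}
Let the inputs be uniform on the unit square torus.
\begin{itemize}
\item[(a)] If $0<\eta\le1/5$, every network has $I\le-2\ln\eta-2$. A Gray grid
attains this value if $\eta=1/k$ with $k$ even and
$N\ge2\lceil\log_2k\rceil$.
\item[(b)] Let $N\ge6$ be even, $k=2^{N/2}$ and $0<\eta<1/k$. Then the maximal
information is $N\ln2-2\eta k$. Up to null sets, the maximally informative
networks are exactly the $k\times k$ Gray grids.
\end{itemize}
\end{theorem}

We begin with a generic network on a square torus of side $T\ge5$, with total
unweighted boundary length $L_T$. Trim the cells at the crossings as before.
Call a cell $R$ \emph{exceptional} if $|R|<r_0^2$ or if it contains a
noncontractible loop. We claim that
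\begin{equation}\label{eq:exc}
g(|R|)\le0.99\,\rho\,|\partial R|\qquad\text{for exceptional }R.
\end{equation}

If $R$ has no such loop, it lifts to the plane and Eq.~\eqref{eq:small}
applies. If $|R|\ge e^2$, then $g(|R|)\le0$. In the remaining case it is
enough to show that $|\partial R|\ge10$, because $9.9\rho>e$. If one boundary
curve of $R$ is noncontractible, then at least two are, since $\partial R$ is
homologous to zero. In that case $|\partial R|\ge2T$. If all the boundary
curves bound disks, then $R$ lies in none of these disks, and they cover its
complement. In that case $|\partial R|\ge2\sqrt{\pi(T^2-e^2)}>10$. This proves
Eq.~\eqref{eq:exc}.

Delete the exceptional cells, and let $E_0$ be the cost on the torus of those
that remain. These lift to bounded grains in the plane. Applying
Eq.~\eqref{eq:cluster} to the lifts that meet a block of $M\times M$ periods,
dividing by $M^2$ and letting $M\to\infty$, we find that $E_0$ is at least the
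sum of $g(|R|)$ over the remaining cells. Since $w+\rho=1$ and $2\rho\le1$, we
also have $L_T\ge E_0+\rho\sum_{\rm exc}|\partial R|$, up to the length
created by trimming. Letting that length tend to zero and using
Eq.~\eqref{eq:exc} and subadditivity, we obtain
\begin{equation}\label{eq:torus}
L_T\ge\sum_\sigma g(|G_\sigma|)+0.01\,\rho\sum_{\rm exc}|\partial R| .
\end{equation}

Without its last term, Eq.~\eqref{eq:torus} extends by approximation to all
networks. For $T=1/\eta$ it reads $\eta L\ge2+\Hr+2\ln\eta$. This proves part
(a), since a Gray grid has $\Hr=2\ln k$ and $L=2k$.

For part (b), note that $k\ge8$, so part (a) can be used at the noise level
$1/k$. Together with $\Hr\le N\ln2=2\ln k$, it gives
\begin{equation}
I=\eta k\,(\Hr-L/k)+(1-\eta k)\Hr\le N\ln2-2\eta k .
\end{equation}
Gray grids attain this value, and any network that attains it has
$P_\sigma=2^{-N}$ and $L=2k$.

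We next show that the boundaries of such a network are straight. Replace one
spiking region $A_i$ by another set $A'$, and let $P'_\sigma$ be the new
probabilities. The loss of response entropy is
\[
\sum_\sigma P'_\sigma\ln(2^NP'_\sigma)\le2^N\sum_\sigma(P'_\sigma-2^{-N})^2
\le2^{N+2}|A_i\triangle A'|^2 .
\]
By optimality, the perimeter can decrease by at most
$2^{N+2}|A_i\triangle A'|^2/\eta$. The regularity theorem quoted in Sec.~II
shows that $\gamma_i$ is $C^1$. Moving $A_i$ along a smooth vector field for a
time $t$ gives $|A_i\triangle A'|=O(t)$, so the first variation of its
perimeter vanishes. Hence $\gamma_i$ is a finite union of disjoint closed
straight lines.

Now rescale the torus to side $T=k$. Then $|G_\sigma|=1$ and
$L_T=2k^2=\sum_\sigma g(|G_\sigma|)$. Arbitrarily small translations of the
sets $A_i$ make the network generic without changing $L_T$. By
Eq.~\eqref{eq:torus}, the total perimeter of the exceptional cells tends to
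zero with these translations. Consequently no two neurons share a line, since
its translated copies would enclose a thin strip of exceptional cells with
total perimeter at least $2k$. Nor does the original network have an
exceptional cell, since that cell would persist under small translations.

All cells are therefore convex polygons of area at least $r_0^2$. Every vertex
has degree at least four, so by Euler's formula on the torus the cells have at
most four sides on average. Mark all the sides of each cell $R$. Since
$\psi(0)\le\frac12$, we have $S_R\le\frac12|\partial R|$, and
Eq.~\eqref{eq:grain} gives
\[
L_T=\sum_R\tfrac12|\partial R|\ge\sum_R\big[g(|R|)-0.12(n_R-4)\big]
\ge\sum_\sigma g(|G_\sigma|)=L_T .
\]
Equality must hold for every cell. Each cell is thus a quadrilateral of area
$1$ and perimeter $4$, which is a unit square, and the lines form a square
grid.

The period $(k,0)$ has integer coordinates in the frame of this grid, and
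their squares add up to $k^2$, a power of four. Repeated reduction modulo four
shows that one coordinate is zero, so the grid is parallel to the axes.

Finally, the lines of one neuron are disjoint and hence parallel, so each
neuron depends on only one coordinate. The neurons belonging to either
coordinate produce at most $k$ different words. All $k^2$ network words occur,
so each group has $N/2$ neurons and produces each of its words on exactly one
interval. One neuron changes state at each line. The network is a Gray grid,
which completes the proof.

\subsection{Gaussian and naturalistic distributions}

On a small scale a slowly varying density looks uniform, and
Eq.~\eqref{eq:domain} can be applied locally. Let $I^*(\eta)$ be the supremum
of Eq.~\eqref{eq:I} over all finite networks, and let $\Hin=-\int\PI\ln\PI$.

\begin{theorem}\label{thm:smooth}
Let $\PI$ be a positive density on the plane with finite second moment.
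Suppose that $\ln\PI$ is locally Lipschitz and that $|\nabla\ln\PI(\br)|$ is
bounded almost everywhere by a constant times $1+|\br|$. Then there is a
constant $C$, depending only on $\PI$, such that for $0<\eta\le1$
\begin{equation}
0\le I^*(\eta)-\big(\Hin-2\ln\eta-2\big)\le C\sqrt\eta .
\end{equation}
\end{theorem}

The assumptions imply that $|\ln\PI|$ grows at most quadratically, so $\Hin$
is finite.

For the lower bound, take an infinite square grid with spacing $\eta$. By
Jensen's inequality in each square, the entropy of the square containing the
input is at least $\Hin-2\ln\eta$. The weighted length of the grid, averaged
over its translations, is $2/\eta$. Choose a translation for which it is no
larger. Keep finitely many of the lines, and label the resulting intervals on
each axis by a Gray sequence. As more lines are kept, the response entropy
increases to that of the full grid, while $L\le2/\eta$. Hence
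$I^*\ge\Hin-2\ln\eta-2$.

For the upper bound, fix $0<\epsilon\le1$. Tile the plane by unit squares, and
subdivide each of them into equal squares $Q$ on which $\ln\PI$ varies by at
most $\epsilon$. By the gradient bound, their sides $\delta_Q$ can be chosen
so that $1/\delta_Q\le C_0(1+|\br|)/\epsilon$ for $\br\in Q$, where $C_0$
depends only on $\PI$. Let $m_Q$ and $M_Q\le e^\epsilon m_Q$ be the extreme
values of $\PI$ on $Q$.

Given a network, put
\[
t=\eta e^{-\epsilon},\qquad
P_{\sigma,Q}=\int_{G_\sigma\cap Q}\PI\le M_Q|G_\sigma\cap Q|.
\]
We apply Eq.~\eqref{eq:domain} to $Q$ and multiply it by $M_Q$. Since $\bar g$
is nondecreasing, $g\le\bar g$ and $M_Qt\le\eta m_Q$, we get
\begin{equation}
\sum_\sigma P_{\sigma,Q}\big(2-\ln P_{\sigma,Q}+\ln M_Q+2\ln t\big)
=M_Qt^2\sum_\sigma g\Big(\frac{P_{\sigma,Q}}{M_Qt^2}\Big)
\le\eta\,m_Q\big(L_Q+4w\delta_Q\big).
\end{equation}

Now sum over $Q$. On the left, $-\sum P_{\sigma,Q}\ln P_{\sigma,Q}\ge\Hr$, and
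the absolutely convergent sum $\sum P_{\sigma,Q}\ln M_Q$ is at least $-\Hin$.
On the right, $\sum m_QL_Q\le L$ and
\[
\sum_Qm_Q\delta_Q\le\sum_Q\frac1{\delta_Q}\int_Q\PI
\le\frac{C_0}{\epsilon}\int(1+|\br|)\,\PI .
\]
It follows that
$\Hr-\eta L\le\Hin-2\ln\eta-2+2\epsilon+O(\eta/\epsilon)$, uniformly over all
networks. Choosing $\epsilon=\sqrt\eta$ completes the proof.

The theorem covers both nonuniform distributions considered in
Ref.~\cite{FS}. For the standard Gaussian density and for the Laplace density
$\frac14e^{-|x|-|y|}$ it gives, respectively,
\begin{equation}
I^*=\ln\frac{2\pi}{e\eta^2}+O(\sqrt\eta),\qquad
I^*=\ln\frac{4}{\eta^2}+O(\sqrt\eta).
\end{equation}

\section{Discussion}

Charging each neuron separately for its boundary changes the most economical
division of the plane from hexagons to squares. If every wall of a regular
honeycomb could be counted only once, the honeycomb would convey
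$\ln(2/\sqrt3)$ nats, or about $0.21$ bits, more than a square grid, with both
at their best spacing. Theorem~\ref{thm:smooth} shows that no number of
additional neurons recovers any part of this difference as $\eta\to0$.

In the setting of Theorem~\ref{thm:torus}(b), every optimal network uses all
words with equal probability. Its fields, pairwise couplings and higher-order
couplings are all zero. Each neuron fires half of the time, so the same
networks solve the metabolically constrained problem of Ref.~\cite{FS} at an
average spike probability of $1/2$. The absence of couplings agrees with what
Fitzgerald and Sharpee found for uniform inputs, but the geometry is
different. Their circular boundaries make each neuron sensitive to both input
components. Here the population divides into two halves, each of which ignores
one component, and every neuron responds in one or more parallel bands.

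The grids used for Theorem~\ref{thm:smooth} have the same spacing in dense and
sparse regions of the input space. This parallels the near optimality of
uniform quantizers under an entropy constraint \cite{GP}. That spacing is
$\eta$, so neighboring transition regions would overlap in a real noisy
network. Theorem~\ref{thm:smooth} and the equality case of
Theorem~\ref{thm:torus}(a) should therefore be read as statements about the
functional in Eq.~\eqref{eq:I}. Theorem~\ref{thm:torus}(b) holds for
arbitrarily small noise at fixed spacing, which is the regime for which the
approximation was designed. The upper bound of Theorem~\ref{thm:smooth} also
has a form that does not involve the noise. Setting $\eta=2/L$ gives
$\Hr\le\Hin+2\ln(L/2)+O(L^{-1/2})$ for every network with $2\le L<\infty$.

Equation~\eqref{eq:cluster} may also be useful for foams and tissues with two
kinds of cells. A thin gap between two cells of the same color costs $\sqrt2$
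times as much as a contact between different colors, and the inequality says
that at this ratio no cluster improves on the checkerboard. The weight
$w=1/\sqrt2$ cannot be lowered. Cutting the corners of a large checkerboard at
a distance $t$ from each vertex changes the cost per cell by
$4t(\sqrt2\,w-1)$, and changes the area only at second order.

We have not found the exact optimum for odd $N$, or for finite networks with a
prescribed low firing rate. Higher dimensions are also open. Cubic grids
cannot remain optimal when the dimension $D$ is large and the number of
neurons is unrestricted. There are tilings by unit-volume cells of surface
area $O(\sqrt D)$ \cite{KORW}, and giving each cell its own neuron then costs
less than the value $D$ for cubes. It would be interesting to know whether
cubes are still optimal in three dimensions.

\end{document}
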